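# One-Round Active Membership Inference Under LDP: In the Worst Case, $d$ Parameters Buy One Record

Claude

*Autonomous unpublished manuscript*

## Abstract

A dishonest federated server can craft a model whose gradient reveals whether a target is among a client's $n$ records. This remains possible when each record is first replaced by a locally differentially private (LDP) report in $[0,1]^d$. Nguyen et al. (2025) bound the success of such attacks from both sides, but their bounds are far apart. We ask how much a model with $p$ trainable parameters can guarantee against every mechanism.

For one round and i.i.d. records from an atomless distribution, we find the exact answer: the advantage of reading $\min\{n,\lfloor p/d\rfloor\}$ random reports. With exact arithmetic and extra frozen layers that the server sets, a ReLU network comes arbitrarily close to this value against every mechanism. Conversely, fix any architecture built from standard operations, including attention. Every mechanism then has an explicit, statistically equivalent re-encoding on which that architecture exceeds the value by an arbitrarily small amount at most. This holds even with exact gradients and unlimited post-processing. Hence $\Theta(nd)$ parameters are necessary and sufficient to guarantee a constant fraction of the optimal advantage. We also prove a finite-precision analogue for local hashing with a random table.

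## 1. Introduction

In federated learning (FL), the server chooses the model on which clients compute their updates. In an active membership inference (AMI) attack, it uses this choice to learn whether a target record is in a client's data. LDP is a common defense: the client randomizes each record before training.

Nguyen et al. (2025) study this setting through a security game. They analyze a fully connected (FC) attack with $O(d^2)$ parameters and a self-attention attack. For generalized randomized response (GRR) on an alphabet $\mathcal X$, they bound the best advantage by

$$\frac{e^\varepsilon-n}{e^\varepsilon+|\mathcal X|-1}\ \le\ \mathrm{Adv}\ \le\ \frac{e^\varepsilon-1}{e^\varepsilon+1}.$$

The lower bound is void once $n\ge e^\varepsilon$. The upper bound depends on neither the batch nor the model. Their stated aim is to exhibit low-complexity adversaries that provably succeed under any ideal LDP mechanism. We determine how far that aim can be taken.

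Counting unknowns does not settle the question. A gradient with $p<nd$ entries cannot in general determine the batch, but membership is one bit, and the FC attack reads it from one entry. The server also knows the target when it chooses the weights, and a single real number can carry unlimited information.

Let $\Lambda_m/n$ be the advantage of a server that sees $m$ random reports out of $n$, and put $m=\min\{n,\lfloor p/d\rfloor\}$. All our results concern one round and i.i.d. records from an atomless distribution.

- **An attack (Theorem 1).** In exact arithmetic, $md$ trainable weights on top of polynomially many frozen ones achieve $\Lambda_m/n-\eta$ against every mechanism. A fully trainable softmax layer with $2n(d+1)$ parameters achieves the unrestricted optimum $\Lambda_n/n$.
- **A matching barrier (Theorem 2, our main result).** Every mechanism has equivalent encodings $\mathcal M_K$ on which a fixed standard architecture achieves at most $\Lambda_m/n+O(1/K)$. The implied constant depends on the architecture, $n$, $d$ and $\varepsilon$. Thus $O(d^2)$ parameters can guarantee a constant fraction of the optimum if and only if $n=O(d)$.
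- **Finite precision (Theorem 3).** Take local hashing with long $\ell$-bit seeds and a random table that is much larger than the model. A $U$-bit upload is then worth about $U/\ell$ reports, whatever the client computes.

## 2. Background and Related Works

**Local differential privacy.**

**Definition 1.** A mechanism $\mathcal M$ is $\varepsilon$-LDP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]$ for all records $x,x'$ and all events $E$.

GRR on $k$ symbols keeps its input with probability $e^\varepsilon/(e^\varepsilon+k-1)$ and otherwise returns a uniformly random other symbol. Local hashing (Wang et al., 2017) reports a random seed together with GRR applied to a seeded hash of the record.

**Active attacks.** AMI was introduced by Nasr et al. (2019) and studied under LDP by Nguyen et al. (2023). The attacks in Nguyen et al. (2025) come from Vu et al. (2024). Fowl et al. (2022) extract records by sorting them into bins along a projection, an idea we use in Theorem 1. Abbe et al. (2021) showed that precise gradients can be made to reveal individual samples.

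**Limits on gradient leakage.** The closest earlier limits concern reconstruction. Du et al. (2024, Theorem 4.3) show that the gradient is not injective when $nd>p$. Diana et al. (2025) bound attacks that rely on isolating records, and Shariati and Alambardar Meybodi (2026) pass that bound by peeling. Amir et al. (2023) show that $2nd+1$ summed analytic features determine a batch, and that one suffices on a countable alphabet. None of these bounds membership advantage. We know of no earlier bound on AMI advantage in terms of parameter count.

**Shuffling.** A summed gradient depends only on the multiset of reports, so amplification by shuffling applies (Feldman et al., 2021). The likelihood ratio in (1) below is standard in that literature; see Su et al. (2025). We claim no novelty for the rate in Proposition 1.

**Techniques.** Theorem 2 draws on Jacobian rank arguments for real-valued communication (Abelson, 1980) and on counting a network's oscillations (Telgarsky, 2016). The split into heavy and light seeds in Theorem 3 is in the spirit of presampling (Unruh, 2007).

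## 3. AMI Attacks

### 3.1 AMI threat model

We use the game of Nguyen et al. (2025) with an atomless data distribution $\mathcal D$ on a Euclidean space. Its rejection steps then almost surely never occur. Reports may still be discrete.

1. The client draws $X_1,\dots,X_n$ i.i.d. from $\mathcal D$. A fair bit $b$ is drawn.
2. If $b=1$, the target $T$ is a uniformly chosen $X_i$. Otherwise it is a fresh draw from $\mathcal D$.
3. The server knows $\mathcal D$, $\mathcal M$ and $T$. It chooses all weights $\theta$, frozen and trainable.
4. The client forms reports $Y_i=\mathcal M(X_i)\in[0,1]^d$. It returns an update $F_\theta(Y)\in\mathbb R^p$, such as the gradient in the $p$ trainable parameters.
5. The server outputs a guess $b'$, with no limit on computation.

The advantage is $\mathrm{Adv}=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0]$.

Let $Q$ be the law of $\mathcal M(X)$ for $X\sim\mathcal D$. Let $L_x$ be the density of $\mathcal M(x)$ with respect to $Q$, and put $s_x=L_x-1$. Then $\mathbb E_Q s_x=0$ and $|s_x|\le e^\varepsilon$.

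Given $T$, the reports have law $Q^n$ if $b=0$. If $b=1$, they have density $1+\frac1n\sum_i s_T(Y_i)$ with respect to $Q^n$. So a server that outputs 1 with probability $\varphi_T(F_\theta(Y))$ has

$$\mathrm{Adv}=\frac1n\,\mathbb E\Big[\varphi_T(F_\theta(Y))\sum_{i=1}^n s_T(Y_i)\Big],\qquad (T,Y)\sim\mathcal D\times Q^n. \tag{1}$$

Define

$$\Lambda_m=\mathbb E\Big(\sum_{i=1}^m s_T(Y_i)\Big)_+,\qquad \Lambda_0=0.$$

By (1), the best advantage from seeing $m$ randomly chosen reports is $\Lambda_m/n$. In particular, no adversary exceeds $\Lambda_n/n$. By Jensen's inequality, $\Lambda_m$ is nondecreasing in $m$, and this also holds for each fixed $T$.

### 3.2 Parameter-limited adversaries

Call an architecture *standard* if its update is computed from $(\theta,Y)$ by a fixed finite sequence of arithmetic operations, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$. This covers FC layers, convolutions, attention, normalization, ReLU, GELU, cross-entropy and any fixed number of local training steps. It excludes periodic activations.

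We need one property of such updates. Put $N=nd$. A *line* means an axis-parallel segment through $(0,1)^N$.

**Definition 2.** A Borel map $F:(0,1)^N\to\mathbb R^p$ is *$B$-tame* if the following hold.

- On an open set $\Omega$ of full measure, $F$ is $C^2$ and its Jacobian $DF$ has locally constant rank. Write $\Pi(y)$ for the orthogonal projector onto the row space of $DF(y)$.
- After finitely many points are removed, almost every line consists of at most $B$ open intervals contained in $\Omega$. On each interval, every entry of $F$ and of $\Pi$ is monotone.

**Lemma 1.** (a) For each standard architecture and batch size, there is a $B$ such that $F_\theta$ is $B$-tame for all $\theta$.

(b) For the summed gradient of an FC ReLU network with $J$ ReLU layers of width at most $w$, and linear or squared loss, one can take $B=8pN^2(w+1)^J$. (Proof in Appx. D.)

### 3.3 Re-encoded mechanisms

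Fix an integer $K\ge2$. For $y\in[0,1)^d$, define

$$a_j(y)=1+\big(\lfloor K^3y_j\rfloor \bmod K\big),\qquad \sigma(y)=K^4\langle a(y),y\rangle \bmod 1.$$

The third base-$K$ digits of $y$ select a direction, and $\sigma$ oscillates rapidly in that direction. We use two facts about a uniformly random $y$.

- **(E1)** On each grid cube of side $K^{-2}$, the vector $a(y)$ is uniform on $\{1,\dots,K\}^d$.
- **(E2)** On each grid cube of side $K^{-3}$, the vector $a(y)$ is constant and $\sigma(y)$ is uniform on $[0,1)$. Indeed, $K^4a_1y_1$ runs through an interval of integer length.

Choose a Borel map $\zeta$ that sends the uniform law on $[0,1)$ to $Q$. The *re-encoded mechanism* $\mathcal M_K$ draws $z\sim\mathcal M(x)$ and outputs a uniform $y$ conditioned on $\zeta(\sigma(y))=z$. Its output has density $L_x(\zeta(\sigma(y)))$.

Each of $\mathcal M$ and $\mathcal M_K$ is a post-processing of the other. They have the same privacy budget and the same values $\Lambda_m$. The marginal law of an $\mathcal M_K$ report is uniform on the cube.

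## 4. Privacy Leakage Analysis

### 4.1 Unrestricted adversaries

**Proposition 1.** Every $\varepsilon$-LDP mechanism satisfies $\Lambda_m\le\min\{m,\sqrt m\sinh(\varepsilon/2)\}$. GRR applied to $\lceil e^\varepsilon\rceil+1$ equiprobable classes of records attains at least $1/96$ of this bound for every $m$. (Proof in Appx. A.)

### 4.2 Adversaries with $p$ trainable parameters

**Theorem 1.** Assume exact arithmetic.

(a) Let $1\le m\le n$ and $\eta\in(0,1)$. Consider an architecture with two frozen ReLU layers of $O(n^2d/\eta)$ units, a frozen linear layer, a linear read-out with $md$ trainable weights, and linear loss. For every $\mathcal D$ and every LDP mechanism with reports in $[0,1]^d$, some adversary using it has $\mathrm{Adv}\ge\Lambda_m/n-\eta$.

(b) One FC layer with $2n(d+1)$ parameters, all trainable, and log-sum-exp loss attains $\mathrm{Adv}=\Lambda_n/n$ for every such mechanism.

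In both cases, the weights do not depend on $T$. (Proof in Appx. B.)

The attack in (a) gives bins of reports random priorities and very different scales, so that $m$ reports dominate the gradient. Part (b) is the classical method of moments. Neither part asserts numerical stability or an efficient guessing step.

**Theorem 2.** Let $\mathcal M$ be any $\varepsilon$-LDP mechanism, and let $m=\min\{n,\lfloor p/d\rfloor\}$. Suppose that the server, after seeing $T$, may choose any $B$-tame update with values in $\mathbb R^p$ and any guessing rule. Then, against $\mathcal M_K$,

$$\mathrm{Adv}\ \le\ \frac{\Lambda_m}{n}+\frac{230\,e^\varepsilon n\,d^3p^{3/2}B}{K}.$$

(Proof in Appx. C.)

The projector $\Pi$ has trace at most $p$, so at each point it nearly fixes at most $p$ coordinates. All but $m$ reports therefore have a coordinate that can move while the update stays constant. Tameness prevents the direction of this motion from tracking $a(y)$, so the motion makes $\sigma$ oscillate. Integration by parts then cancels those reports from (1). The server's choice of the other $m$ reports is nearly independent of their scores.

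**Corollary 1.** Let $m=\min\{n,\lfloor p/d\rfloor\}$.

(a) For every $\mathcal D$ and every LDP mechanism $\mathcal M$,

$$\sup_{\Phi}\ \inf_{K}\ \sup_{\mathcal A\text{ using }\Phi}\mathrm{Adv}(\mathcal A,\mathcal M_K)=\frac{\Lambda_m}{n},$$

where $\Phi$ ranges over standard architectures with at most $p$ trainable parameters.

(b) Fix $\varepsilon>0$ and $\rho\in(0,1]$. Suppose a standard architecture achieves a fraction $\rho$ of the optimal advantage against every $\varepsilon$-LDP mechanism with reports in $[0,1]^d$. Then $p\ge10^{-4}\rho^2nd$. Conversely, $p=2n(d+1)$ suffices for $\rho=1$.

*Proof.* Part (a) follows from Theorem 1(a), Lemma 1(a) and Theorem 2. For (b), re-encode the GRR mechanism of Proposition 1 and let $K\to\infty$. This gives $\rho\le\Lambda_m/\Lambda_n\le96\sqrt{m/n}$, and $p\ge md$. The converse is Theorem 1(b). ∎

**Remark 1. Knowing the target.** Theorem 2 lets the weights depend on $T$, while the matching attack ignores $T$ until it guesses. In the worst case, tailoring the model to the target gains nothing.

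**Remark 2. Size of $K$.** For the two-layer FC attack with linear or squared loss, Lemma 1(b) makes $B$ polynomial in $n$ and $d$. The error term is below $\eta$ already for some $K$ with $\log K=O(\varepsilon+\log(nd/\eta))$.

**Remark 3. Scope.** Re-encoding is a hard instance and not a proposed defense, since it also hides the signal from honest training. It shows that no guarantee depending only on a mechanism's information content can exceed $\Lambda_m/n$. Particular encodings can be much easier to attack.

### 4.3 Finite precision

Theorem 2 uses continuous reports. Some such assumption is needed under exact arithmetic, because one analytic feature can identify a batch over a finite alphabet (Amir et al., 2023). With finite precision, the same law appears for a discrete mechanism.

Split the records into equiprobable classes whose number is a multiple of $k$. For each seed $r\in\{0,1\}^\ell$, independently draw a uniformly random balanced map $H(r,\cdot)$ from the classes to $[k]$. We write $H(r,x)$ for its value on the class of $x$. *Local hashing with table $H$* reports a uniform seed $r$ and GRR applied to $H(r,x)$. It is $\varepsilon$-LDP, and its values $\Lambda_m$ are those of GRR on $k$ equiprobable classes.

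**Theorem 3.** Let $\mathcal F$ be any family of at most $2^S$ maps from $n$ reports to $\{0,1\}^U$, fixed before $H$ is drawn. The server sees $H$ and $T$, and then chooses an update in $\mathcal F$ and any guessing rule. For $\gamma\in(0,1/2]$, put $m=\min\{n,\lceil U/((1-\gamma)\ell)\rceil\}$. Then

$$\mathbb E_H\,\mathrm{Adv}\ \le\ \frac{\Lambda_m}{n}+e^\varepsilon\Big(3n^2\,2^{-\gamma\ell/2}+\sqrt{S\,2^{-\ell}}\Big).$$

(Proof in Appx. E.)

**Remark 4. Tightness.** The family $\mathcal F$ can contain all deterministic client programs of length $S$, so the architecture is unrestricted. A program can upload $\lfloor U/(\ell+\lceil\log_2k\rceil)\rfloor$ reports verbatim, so the rate $U/\ell$ is essentially tight. For $p$-word updates and $d$-word reports, it is again about $p/d$. The theorem does not cover hash functions that the model can evaluate.

## 5. Worked Examples

The following numbers come from the formulas above. We ran no experiments.

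**Small batches.** The ResNet experiments of Nguyen et al. (2025) use $n=64$ and $d=512$. With one output neuron, their FC attack has $2d^2+4d+1=526{,}337$ parameters. In exact arithmetic, Theorem 1(b) attains the optimum against every mechanism with $65{,}664$ parameters.

**Large batches.** Take GRR with $k=100n$ equiprobable classes and $e^\varepsilon=100k$. With the classes encoded as separated points, the FC attack tests whether any report equals the target's class. Its advantage is

$$\frac{e^\varepsilon-1}{e^\varepsilon+k-1}\Big(1-\frac1k\Big)^n\ge0.98.$$

Now let $n=10^6$, as in an aggregate over many clients, and re-encode the reports. They carry exactly the same information. Yet any fixed standard architecture with $526{,}337$ trainable parameters has $m=1028$, so its advantage is below $0.0011$ for large $K$.

**Strong privacy.** For $\varepsilon\le1$, the mechanism of Proposition 1 allows advantage $\Theta(\varepsilon/\sqrt n)$. The best guarantee over its encodings with $p$ parameters is $\Theta(\varepsilon\sqrt m/n)$.

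## 6. Conclusion

In the one-round game, the best guarantee that $p$ trainable parameters offer across equivalent encodings is the advantage of reading $\min\{n,\lfloor p/d\rfloor\}$ reports. Attacks with $O(d^2)$ parameters can therefore be improved to a constant fraction of the optimum against all mechanisms exactly when $n=O(d)$. Adaptive attacks over several rounds remain open.

## Impact Statement

These results calibrate what a privacy audit can show. The failure of all attacks that use a given model does not show that the reports are private. Conversely, a small model does not protect a mechanism with an easily read encoding.

## References

- Abbe, Kamath, Malach, Sandon, Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- Abelson. Lower bounds on information transfer in distributed computations. JACM, 1980.
- Amir, Gortler, Avni, Ravina, Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
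- Diana et al. Cutting through privacy: a hyperplane-based data reconstruction attack in federated learning. 2025.
- van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Du et al. SoK: On gradient leakage in federated learning. arXiv:2404.05403, 2024.
- Feldman, McMillan, Talwar. Hiding among the clones. FOCS, 2021.
- Fowl et al. Robbing the Fed. ICLR, 2022.
- McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Nasr, Shokri, Houmansadr. Comprehensive privacy analysis of deep learning. IEEE S&P, 2019.
- Q. Nguyen, Vu, T. Nguyen, Thai. Theoretically unmasking inference attacks against LDP-protected clients in federated vision models. ICML, 2025. arXiv:2506.17292.
- T. Nguyen et al. Active membership inference attack under local differential privacy in federated learning. AISTATS, 2023.
- Shariati, Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.
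- Speissegger. The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math., 1999.
- Su, Cheng, Wang. Bayesian advantage of re-identification attack in the shuffle model. arXiv:2511.03213, 2025.
- Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
- Vu, T. Nguyen, Jeter, Thai. Analysis of privacy leakage in federated large language models. AISTATS, 2024.
- Wang, Blocki, Li, Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

# Appendix

Appendices A, B and C prove Proposition 1, Theorem 1 and Theorem 2. Appendix D proves Lemma 1, and Appendix E proves Theorem 3.

## A. Proof of Proposition 1

**Upper bound.** Since $\mathbb E(s_T)_+\le1$, we have $\Lambda_m\le m$. For almost every $y$, the variable $L_T(y)$ has mean 1 over $T$ and lies in an interval $[c,ce^\varepsilon]$. Its variance is therefore at most $(1-c)(ce^\varepsilon-1)\le\sinh^2(\varepsilon/2)$. Cauchy–Schwarz gives $\Lambda_m\le\sqrt m\sinh(\varepsilon/2)$.

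**Lower bound.** For GRR on $k$ equiprobable classes, $Q$ is uniform and

$$s_T(z)=\kappa\big(\mathbf 1[z=\mathrm{class}(T)]-1/k\big),\qquad \kappa=\frac{k(e^\varepsilon-1)}{e^\varepsilon+k-1}. \tag{2}$$

Thus $\Lambda_m=\frac\kappa2\mathbb E|Z|$, where $Z$ is a centered $\mathrm{Bin}(m,1/k)$ variable. If $v$ is its variance, then $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.$$

For $k=\lceil e^\varepsilon\rceil+1$, we have $\kappa\ge(e^\varepsilon-1)/2$ and $v\ge me^{-\varepsilon}/6$. Hence

$$\Lambda_m\ge\tfrac1{48}\min\{m(1-e^{-\varepsilon}),\,2\sqrt m\sinh(\varepsilon/2)\}.$$

Finally, $1-e^{-\varepsilon}\ge1/2$ when $\varepsilon\ge1$, and $1-e^{-\varepsilon}\ge\sinh(\varepsilon/2)$ when $\varepsilon<1$. ∎

## B. Proof of Theorem 1

By Fubini's theorem, almost every $w\in\mathbb R^d$ has this property: two independent draws from $Q$ with the same projection $\langle w,\cdot\rangle$ are almost surely equal. Fix such a $w$. Without conditioning on $T$, the reports have law $Q^n$ for both values of $b$.

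### B.1 Part (a)

**Bins.** Put $\delta=\eta/(4n^2)$. Choose at most $\lceil1/\delta\rceil$ quantiles of the projected law so that each open gap has mass at most $\delta$. Shrink the gaps to compact intervals, losing total mass at most $\delta$.

The quantile points and these intervals form $C=O(n^2/\eta)$ disjoint compact *bins* $[l_c,r_c]$, numbered from 1. We call them point bins and interval bins. A point bin of positive mass almost surely contains just one report value, which the server knows.

Call a batch *good* if every report projects into a bin and no interval bin receives two reports. The failure probability is at most $n\delta+\binom n2\delta\le\eta/4$, for either value of $b$.

**Features.** Give the interval bins distinct priorities $\pi\in\{1,\dots,C\}$ in uniformly random order. Fix $\lambda\in(0,1)$. On an interval bin of priority $\pi$, define

$$g_{r,j}(y)=\lambda^{\pi}\pi^{r-1}y_j,\qquad r\in[m],\ j\in[d].$$

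On point bins, let $g=0$. In addition, on every bin $c$, add $(n+1)^c$ to $g_{1,1}$.

To compute $g$, let $\Delta$ be the smallest distance between two bins, and put

$$D_c(y)=\mathrm{ReLU}(l_c-\langle w,y\rangle)+\mathrm{ReLU}(\langle w,y\rangle-r_c).$$

The units $\mathrm{ReLU}(y_j-D_c/\Delta)$ and $\mathrm{ReLU}(1-D_c/\Delta)$ equal $y_j$ and $1$ on bin $c$. They vanish on every other bin. So two ReLU layers with $O(Cd)$ units and one linear layer compute $g$ on the bins. With a linear read-out and loss equal to the output, the gradient is $G=\sum_i g(Y_i)$.

**Decoding a good batch.** The entry $G_{1,1}$ equals $\sum_c n_c(n+1)^c$ plus a remainder in $[0,n]$, where $n_c$ counts the reports in bin $c$. Its base-$(n+1)$ digits reveal all the counts. The server subtracts these offsets.

Let $\pi_1<\dots<\pi_{n'}$ be the occupied priorities, with reports $y^{(1)},\dots,y^{(n')}$. Put $m'=\min\{m,n'\}$. For $r\le m'$,

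$$G_{r,\cdot}=\sum_{t\le m'}\pi_t^{r-1}\lambda^{\pi_t}y^{(t)}+O(\lambda^{\pi_{m'}+1}).$$

Inverting this Vandermonde system recovers $y^{(1)},\dots,y^{(m')}$ with error $O(\lambda)$. The implied constants depend only on $C$, $n$ and $d$.

The server now knows all reports in point bins. It also knows, approximately, the first $m'$ interval-bin reports in a uniformly random order. It can therefore simulate a uniform $m$-subset of the batch. It draws the hypergeometric number of interval-bin reports in such a subset, takes that many from its list, and fills the rest at random from the point-bin reports.

**Guessing.** On an exact uniform subset, the test $\mathbf 1[\sum s_T(y)>0]$ has advantage $\Lambda_m/n$. Approximate it in $L^1(\mathcal D\times Q^m)$ by a continuous $[0,1]$-valued test. The laws under both values of $b$ have bounded density, so the loss can be kept below $\eta/4$.

By dominated convergence, the decoding error costs at most another $\eta/4$ for small $\lambda$. Bad batches cost at most $\eta/2$. ∎

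### B.2 Part (b)

Use logits $z_r=r\langle w,y\rangle$ for $0\le r<2n$, with zero biases and loss $\log\sum_r e^{z_r}$. Put $x_i=e^{\langle w,Y_i\rangle}$ and $Z(x)=\sum_{r<2n}x^r$. The gradient of row $r$ and its bias is

$$\sum_i\frac{x_i^r}{Z(x_i)}\,(Y_i,1).$$

The bias entries are the first $2n$ moments of a positive measure with at most $n$ atoms. They determine it: the difference of two such measures has at most $2n$ atoms, and the Vandermonde matrix on these atoms is invertible.

The server thus learns the distinct $x_i$ and their multiplicities. A second Vandermonde system gives the corresponding reports. It then applies the test $\mathbf 1[\sum_is_T(Y_i)>0]$, which has advantage $\Lambda_n/n$. ∎

## C. Proof of Theorem 2

Fix the target and the server's coins, and hence $F$ and $\varphi$. Let $Y$ be uniform on $(0,1)^N$. Put $f=s_T\circ\zeta$, extended with period 1. Then $\int_0^1f=0$ and $|f|\le e^\varepsilon$. Write

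$$f_i=f(\sigma(Y_i)),\qquad u=\varphi\circ F.$$

By (1), we must bound $\frac1n\mathbb E[u\sum_if_i]$.

We make two reductions. First, applying $\arctan$ to each entry of $F$ preserves $\Pi$, tameness and the server's information, so we may assume that $F$ is bounded. Second, by approximation in $L^1$ of the law of $F(Y)$, we may assume that $\varphi:\mathbb R^p\to[0,1]$ is smooth. Then $u$ is absolutely continuous on each interval in Definition 2.

Throughout, the variation of a function on a line ignores its values at finitely many points. Put

$$\Gamma=4(p+1)(d+1)B,\qquad R=Nd\,\Gamma\sqrt{p+1}.$$

### C.1 Resampling

**Lemma 2.** Suppose $g$ has variation at most $\Gamma$ on almost every line. Obtain $Y'$ from $Y$ by independently resampling $q$ specified coordinates, each uniformly within its grid interval of length $1/J$. Then $\mathbb E|g(Y)-g(Y')|\le q\Gamma/J$.

*Proof.* Suppose $q=1$, and condition on the other coordinates. Each grid interval has probability $1/J$, and the difference is at most the variation on that interval. Summing gives $\Gamma/J$. For general $q$, resample one coordinate at a time; every intermediate point is uniform. ∎

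### C.2 Directions that leave the update unchanged

Call a coordinate $\alpha\in[N]$ *pinned* at $y$ if $\Pi_{\alpha\alpha}(y)>p/(p+1)$. Since $\operatorname{tr}\Pi\le p$, at most $p$ coordinates are pinned. Let $I(y)$ be the set of reports whose $d$ coordinates are all pinned. Then $|I(y)|\le m$.

Fix a report $i$. If $i\in I(y)$, put $V(y)=0$. Otherwise, let $\alpha$ be the first unpinned coordinate of report $i$, and put

$$V(y)=\frac{(\mathrm{Id}-\Pi(y))e_\alpha}{1-\Pi_{\alpha\alpha}(y)}.$$

In both cases $DF\,V=0$. In the second case,

$$V_\alpha=1,\qquad \|V\|_2^2=\frac1{1-\Pi_{\alpha\alpha}}\le p+1.$$

On each interval in Definition 2, each coordinate changes its pinned status at most once. So almost every line splits into at most $B(d+1)$ pieces on which $\alpha$ and $\mathbf 1[i\in I]$ are constant.

On such a piece, an entry of $V$ is either constant or equal to $-\Pi_{\beta\alpha}/(1-\Pi_{\alpha\alpha})$ with $\beta\ne\alpha$. The latter is a product of monotone $C^1$ functions with values in $[-\frac12,\frac12]$ and $[1,p+1]$. Its variation is at most $2(p+1)$, and so is each jump between pieces. Therefore

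$$\text{each entry of }V,\text{ and }\mathbf 1[i\in I],\text{ has variation at most }\Gamma\text{ on almost every line.} \tag{3}$$

Let $v(y)\in\mathbb R^d$ be the block of $V$ belonging to report $i$. Define

$$t(y)=\langle a(y_i),v(y)\rangle,\qquad \chi(t)=\min\{4t^2,1\},$$

$$g(a,v)=\min\{\|v\|_\infty,1\}\,\big(1-\chi(\langle a,v\rangle)\big).$$

Either $i\in I$ and $v=0$, or $i\notin I$ and $\|v\|_\infty\ge1$. In both cases,

$$1=\chi(t)+g(a(y_i),v)+\mathbf 1[i\in I]. \tag{4}$$

We bound the contributions of these three terms in turn.

### C.3 The oscillating term

Let $S(x)=\int_0^xf$. This function is Lipschitz and periodic, with $|S|\le e^\varepsilon$. Let $h(t)=t/\max\{t^2,1/4\}$. Then $|h|\le2$, $h$ is 4-Lipschitz, and $th(t)=\chi(t)$. Define the vector field

$$W(y)=K^{-4}\,S\big(K^4\langle a(y_i),y_i\rangle\big)\,h(t(y))\,V(y).$$

Take a line in direction $\beta$. Cut it at the ends of the pieces from C.2 and at the grid points of spacing $K^{-3}$. This gives at most $B(d+1)+K^3\le K^3\Gamma/4$ intervals.

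On each interval, $a(y_i)$ is constant and $uW_\beta$ is absolutely continuous. Also $|uW_\beta|\le2e^\varepsilon\sqrt{p+1}/K^4$. Integrate on each interval, bound the two endpoint values, and sum over $\beta$. With derivatives taken pointwise almost everywhere, this gives

$$\Big|\mathbb E\sum_\beta\partial_\beta(uW_\beta)\Big|\le\frac{e^\varepsilon R}{K}. \tag{5}$$

By the product rule, almost everywhere,

$$\sum_\beta\partial_\beta(uW_\beta)=\langle\nabla u,W\rangle+uf_i\,\chi(t)+K^{-4}uS\sum_\beta\partial_\beta\big(h(t)V_\beta\big).$$

The first term vanishes because $DF\,V=0$. By (3) and $a_j\le K$,

$$\mathbb E\big|\partial_\beta(h(t)V_\beta)\big|\le2\Gamma+4Kd\,\Gamma\sqrt{p+1}\le5Kd\,\Gamma\sqrt{p+1}.$$

So the last term has expected absolute value at most $5e^\varepsilon R/K^3\le2e^\varepsilon R/K$. Together with (5), this yields

$$\big|\mathbb E[uf_i\,\chi(t)]\big|\le\frac{3e^\varepsilon R}{K}. \tag{6}$$

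### C.4 Directions nearly orthogonal to $a$

Obtain $Y'$ by resampling the $d$ coordinates of report $i$ in the grid of spacing $K^{-2}$. By (E1), $a(Y_i)$ is uniform on $\{1,\dots,K\}^d$ and independent of $Y'$.

If $v(Y')=0$, then $g(\cdot,v(Y'))=0$. Otherwise some entry $v_j(Y')$ equals 1. Given the other entries of $a$, at most one value of $a_j$ satisfies $|\langle a,v(Y')\rangle|<1/2$. Hence

$$\mathbb E\,g(a(Y_i),v(Y'))\le1/K.$$

The function $g(a,\cdot)$ is $5K$-Lipschitz in the $\ell_1$ norm. Lemma 2 and (3) give $\mathbb E\|v(Y)-v(Y')\|_1\le d^2\Gamma/K^2$. Therefore

$$\big|\mathbb E[uf_i\,g(a(Y_i),v(Y))]\big|\le e^\varepsilon\,\frac{1+5d^2\Gamma}{K}\le\frac{6e^\varepsilon R}{K}. \tag{7}$$

### C.5 The pinned reports

Obtain $Y''$ by resampling all $N$ coordinates in the grid of spacing $K^{-3}$. By (E2), the variables $\sigma(Y_1),\dots,\sigma(Y_n)$ are i.i.d. uniform and independent of $Y''$.

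By Lemma 2 and (3), the probability that $I(Y)$ and $I(Y'')$ disagree about a given $i$ is at most $N\Gamma/K^3\le R/K$. Since $0\le u\le1$ and $|I(Y'')|\le m$,

$$\begin{aligned}
\mathbb E\Big[u\sum_{i\in I(Y)}f_i\Big]
&\le\mathbb E\Big(\sum_{i\in I(Y'')}f_i\Big)_++\frac{ne^\varepsilon R}{K}\\
&\le\mathbb E\Big(\sum_{i\le m}f_i\Big)_++\frac{ne^\varepsilon R}{K}.
\end{aligned}\tag{8}$$

### C.6 Combining the bounds

Multiply (4) by $uf_i$ and sum over $i$. By (6), (7) and (8),

$$\frac1n\mathbb E\Big[u\sum_if_i\Big]\le\frac1n\mathbb E\Big(\sum_{i\le m}f_i\Big)_++\frac{10e^\varepsilon R}{K}.$$

Averaging over $T$ and the server's coins turns the first term into $\Lambda_m/n$. Finally,

$$R=4nd^2(d+1)(p+1)^{3/2}B\le23\,nd^3p^{3/2}B.$$

This proves the theorem. ∎

## D. Proof of Lemma 1

**Part (a).** The map $(\theta,y)\mapsto F_\theta(y)$ is definable in the Pfaffian closure of the real field, which is o-minimal (Speissegger, 1999). We use the following facts about such structures (van den Dries, 1998, Chapters 3, 4 and 7).

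1. A definable map is $C^2$ on a dense open subset of the cube.
2. A definable set with empty interior has measure zero. In one dimension it is finite.
3. A definable function of one variable is locally constant or locally strictly monotone at all but finitely many points.
4. The finite members of a definable family of sets have uniformly bounded size.

Let $\Omega_\theta$ be the set of points near which $F_\theta$ is $C^2$ with Jacobian of constant rank. These sets, and the projectors $\Pi_\theta$, form definable families. By fact 1 and lower semicontinuity of rank, $\Omega_\theta$ is dense. By fact 2 it has full measure, and almost every line meets its complement in finitely many points.

On such a line, mark those points. Also mark each point at which some entry of $F_\theta$ or $\Pi_\theta$ is neither locally constant nor locally strictly monotone. The marked set is finite by fact 3. By fact 4, its size is bounded independently of $\theta$ and of the line. By connectedness, every entry is monotone between consecutive marks.

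**Part (b).** Activation patterns divide the report space into finitely many convex polyhedra. On each of them, the per-record gradient is a polynomial of degree at most 2. Along a line only one report changes, and each layer multiplies the number of pieces by at most $w+1$. So there are at most $(w+1)^J$ pieces.

Let $\Omega$ consist of the interior points of products of these polyhedra at which $DF$ has its maximal rank on that product. This set is open and has full measure.

Consider a piece of a generic line, with maximal rank $r\le p$. If $r=0$, then $F$ and $\Pi$ are constant on it. Otherwise, some $r$ rows of $DF$ form a matrix $G$, affine along the line, with $\det(GG^\top)\not\equiv0$. This determinant has at most $2p$ zeros. Away from them, the piece lies in $\Omega$ and

$$\Pi=G^\top(GG^\top)^{-1}G.$$

Each entry of $\Pi$ is a ratio of polynomials of degree at most $2p$. It is therefore constant or has at most $4p$ critical points. Each entry of $F$ has at most one turning point. So the piece splits into at most $1+3p+4pN^2\le8pN^2$ intervals of the required kind. ∎

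## E. Proof of Theorem 3

Fix $T$. For every table, $Q$ is uniform on pairs $(r,z)$. As in (2), the score is

$$s(r,z)=\kappa\big(\mathbf 1[z=H(r,T)]-1/k\big),\qquad\kappa\le e^\varepsilon.$$

The values $H(r,T)$ are i.i.d. uniform over seeds. Take $Y\sim Q^n$ independent of $H$.

For $F\in\mathcal F$ and an output $o$, define

$$\mu_o(r,z)=\mathbb E\big[\#\{i:Y_i=(r,z)\}\mid F(Y)=o\big],\qquad\mu_o(r)=\sum_z\mu_o(r,z).$$

These quantities do not depend on $H$. By (1), the best advantage from $F$ is

$$A_F(H)=\frac1n\,\mathbb E_o\Big(\sum_{r,z}\mu_o(r,z)\,s(r,z)\Big)_+.$$

Put $\tau=n^22^{-\gamma\ell}$, and call $r$ *heavy* for $o$ if $\mu_o(r)>\tau$. Since $\sum_r\mu_o(r)=n$, each output has at most $n/\tau$ heavy seeds. We bound the light and heavy parts of the sum separately.

**Light seeds.** Over the choice of $H$, the terms $\sum_z\mu_o(r,z)s(r,z)$ are independent and centered. Each is bounded by $e^\varepsilon\mu_o(r)$. Their sum over light seeds has variance at most $e^{2\varepsilon}\tau n$. It contributes at most $e^\varepsilon\sqrt n\,2^{-\gamma\ell/2}$ to $\mathbb E_HA_F$.

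**Heavy seeds.** Let $I(Y)$ index the reports whose seeds are heavy for $F(Y)$. By Jensen's inequality, the heavy part contributes at most $\frac1n\mathbb E(\sum_{i\in I(Y)}s(Y_i))_+$.

If $m=n$, then $|I(Y)|\le m$ always. Otherwise, a union bound over outputs and index sets gives

$$\Pr[|I(Y)|>m]\le2^U\Big(\frac{n^2}{\tau2^\ell}\Big)^{m+1}\le2^{-(1-\gamma)\ell}.$$

The seeds are distinct except with probability $n^22^{-\ell}$. Fix a batch with distinct seeds and $|I(Y)|\le m$. Over $H$, its scores are i.i.d. with the GRR law, so the expected positive part is at most $\Lambda_m$. For any other batch, it is at most $ne^\varepsilon$. Combining the two parts,

$$\mathbb E_HA_F\le\frac{\Lambda_m}{n}+3e^\varepsilon n^22^{-\gamma\ell/2}.$$

**Choosing $F$ after seeing $H$.** We have $\mathbb E_o\mu_o(r)=n2^{-\ell}$. So changing one value $H(r,T)$ changes $A_F$ by at most $e^\varepsilon2^{-\ell}$. The bounded differences inequality (McDiarmid, 1989) gives, for every real $\lambda$,

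$$\mathbb E\,e^{\lambda(A_F-\mathbb EA_F)}\le\exp\big(\lambda^2e^{2\varepsilon}2^{-\ell}/8\big).$$

The maximal inequality for at most $2^S$ sub-Gaussian variables now yields

$$\mathbb E_H\max_{F\in\mathcal F}A_F\le\max_{F\in\mathcal F}\mathbb E_HA_F+e^\varepsilon\sqrt{S\,2^{-\ell}}.$$

Averaging over $T$ completes the proof. ∎
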